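# Every Matrix Is a Product of O(n/log n) Butterflies

Claude

*Autonomous unpublished manuscript*

### Base Points, Shift Registers, and Small Rotations

**Abstract.** A butterfly matrix has the wiring of the fast Fourier transform and free $2\times2$ gates. How many butterflies must be multiplied to obtain every $n\times n$ matrix? Parameter counting asks for order $n/\log n$, while the known constructions use order $n$. We close this gap. For $n=2^q$, a generic complex matrix needs exactly $\lceil (n-1)/q\rceil$ butterflies. Every real or complex matrix is a product of $(1+o(1))\,n/q$ butterflies, and the constant $1$ is optimal. Every orthogonal or unitary matrix is a product of $(16+o(1))\,n/q$ butterflies with orthogonal or unitary gates. The proofs treat the product as a pointed map. Its differential is degenerate at the identity, but it is onto at a base point supplied by a maximal-length shift register. Two factorisations then reduce arbitrary targets to neighbourhoods of such base points.

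## 0. Thesis

Let $n=2^q$ and index coordinates by strings of $q$ bits. A *layer* applies a $2\times2$ gate to each pair of coordinates that differ in one prescribed bit. A *butterfly* applies $q$ layers, one for each bit, in a fixed order. Products of butterflies serve as learnable linear maps [6, 7], as orthogonal fine-tuning updates [15] and as optical meshes [10].

One butterfly has $O(n\log n)$ parameters, so universality needs $\Omega(n/\log n)$ of them. The universality theorems of Dao et al. [7] and Liu et al. [15] use a number linear in $n$. The cosine–sine decomposition gives $n/2$ for unitary matrices, and hence $n$ for all matrices. To our knowledge no bound $o(n)$ was known, for general or for orthogonal matrices. We show that the parameter count gives the true order.

The approach comes from the atlas of fine-tuning methods of Li, Sha, Yang and Shi [14]. They study a parametrisation together with its base point. They compare the directions available there with the dimension of the image, and they show that moving the base point can remove a first-order deficit. They also prove that repeatedly merged butterflies generate $\mathrm{SO}(n)$, without bounding the number of merges. We find a base point with no deficit and use it to obtain the count.

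### Contributions

1. **The exact generic count** (Theorem I.5). Products of layers, taken in butterfly order, reach full dimension after exactly $n-1$ layers. A generic complex matrix therefore needs exactly $\lceil (n-1)/q\rceil$ butterflies. The shift register is classical; its use as a base point is new.
2. **Every matrix, with the optimal constant** (Theorem II.2). Every real or complex matrix, singular or not, is a product of at most $n/(q-1)+8q+9$ butterflies.
3. **Every rotation, with the optimal order** (Theorem III.3). Every orthogonal or unitary matrix is a product of $(16+o(1))\,n/q$ butterflies of the same type. We do not determine the best constant here.

| Target | Earlier upper bound | Lower bound | This paper |
|---|---|---|---|
| generic complex matrix | $O(n)$ | $\lceil (n-1)/q\rceil$ | $\lceil (n-1)/q\rceil$ |
| every real or complex matrix | $O(n)$ | $\lceil (n-1)/q\rceil$ | $(1+o(1))\,n/q$ |
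| every orthogonal or unitary matrix | $O(n)$ | $\lceil (n-1)/q\rceil$ | $(16+o(1))\,n/q$ |

### How to read this paper

**Plan.** Exposé I constructs the base point and measures a neighbourhood reached from it. Exposés II and III pass from that neighbourhood to all matrices and to all rotations. Open questions and related work follow. Appendix A states the external results we use, and Appendix B holds the proofs.

**Conventions.** The scalar field $K$ is $\mathbb R$ or $\mathbb C$, and $q\ge2$ unless we say otherwise. For $K=\mathbb R$, "unitary" means orthogonal. Logarithms are in base 2. All factorisations are exact and use no extra coordinates.

## I. The base point

**Definition I.1 (layers and length).** Number the bits $0,\dots,q-1$, starting with the least significant.

- A *layer of direction $j$* is a direct sum of $n/2$ matrices of size $2\times2$, its *gates*. They act on the pairs of indices that differ only in bit $j$.
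- A *butterfly* is a product $\Lambda_{q-1}\cdots\Lambda_0$, where $\Lambda_j$ is a layer of direction $j$.
- The *length* $\ell(M)$ is the least number of butterflies with product $M$. For unitary $M$, we write $\ell_{\mathrm u}(M)$ for the least number when all gates must be unitary.

**Lemma I.2 (cheap matrices; standard).**

(a) A layer, and in particular a diagonal matrix, is a butterfly.

(b) A permutation matrix has $\ell_{\mathrm u}\le q$.

(c) A block-diagonal unitary matrix with blocks of size $g=2^k\ge2$ has $\ell_{\mathrm u}\le g$.

(d) If $U\in\mathrm{SO}(n)$ is a product of $r\ge1$ butterflies with gates in $\mathrm O(2)$, then it is a product of $r$ butterflies with gates in $\mathrm{SO}(2)$.

**Definition I.3 (the cyclic product; terminology of [14]).** Put
$$\rho_t(\Lambda_0,\dots,\Lambda_{t-1})=\Lambda_{t-1}\cdots\Lambda_0,$$
where $\Lambda_i$ has direction $i\bmod q$. The *first-order image* at a base point is the image of the differential there. The base point is *regular* if this space has the dimension of the image of $\rho_t$, and an *apex* if it is smaller.

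The image of $\rho_{rq}$ is the set of products of $r$ butterflies. When all gates equal the identity, the first-order image is supported on the diagonal and the $nq/2$ edges of the cube, however large $t$ is. Setting some gates to swaps changes which pairs of inputs meet in later layers. The next lemma makes every pair meet exactly once.

**Lemma I.4 (the shift-register sweep).** Let $q\ge1$. There are perfect matchings $\mathcal M_0,\dots,\mathcal M_{n-2}$ that partition the pairs of indices, and permutation matrices $P_0=I,P_1,\dots,P_{n-1}$, with the following property. If $A_i$ is a direct sum of $2\times2$ blocks on the pairs of $\mathcal M_i$, then $\Lambda_i=P_{i+1}A_iP_i^{-1}$ is a layer of direction $i\bmod q$. Consequently, for $t\le n-1$,
$$\rho_t(\Lambda_0,\dots,\Lambda_{t-1})=P_t\,A_{t-1}\cdots A_0. \tag{1}$$

**Theorem I.5 (exact dimension).** Let $1\le t\le n-1$. The image of $\rho_t$ has dimension

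- $n(t+1)$ over $K$, for arbitrary gates over $K$;
- $n(t+1)$ over $\mathbb R$, for gates in $\mathrm U(2)$;
- $nt/2$, for gates in $\mathrm O(2)$ or in $\mathrm{SO}(2)$.

These numbers are upper bounds for every other sequence of $t$ directions. Hence almost every matrix has $\ell\ge\lceil (n-1)/q\rceil$, and almost every unitary matrix has $\ell_{\mathrm u}\ge\lceil (n-1)/q\rceil$. Every complex matrix outside a proper algebraic subset has $\ell=\lceil (n-1)/q\rceil$.

> **What this explains.** For $t>q$ the identity is an apex. For $t\le n-1$ the point $A_i=I$ in (1) is regular. In [14] a numerical Jacobian shows that, at $n=16$, four rotation butterflies reach dimension $120$. The theorem proves this and gives the value for every $n$.

We need the size of the neighbourhood reached from the regular point. For a $w\times w$ matrix put $|X|=w\max_{a,b}|X_{ab}|$. This norm dominates the operator norm.

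**Lemma I.6 (a neighbourhood of explicit size).** Let $w=2^k$ with $1\le k\le q$.

(a) Partition the $w^2$ matrix positions into classes $0,\dots,T$. Let $\theta_i$ be the part of a matrix $\theta$ in class $i$, and write
$$e^{\theta_T}\cdots e^{\theta_0}=I+\theta+N(\theta).$$
If $|\theta|,|\theta'|\le1/8$, then $|N(\theta)-N(\theta')|\le|\theta-\theta'|/3$.

(b) Let $D$ be an $n\times n$ block-diagonal matrix whose $w\times w$ blocks $V$ satisfy $|V-I|\le1/12$. Then
$$\ell(D)\le\lceil (w-1)/k\rceil+q.$$
If $D$ is unitary, the same bound holds for $\ell_{\mathrm u}(D)$.

## II. Every matrix

Scaling rows and columns is cheap, and it moves both triangular factors of a matrix towards the identity. Implementing those two factors separately would take two full sweeps. The next factorisation halves the cost.

Let $J$ reverse the order of the coordinates. A matrix is *centrosymmetric* if it commutes with $J$.

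**Proposition II.1 (two small centrosymmetric factors).** Let $\mathcal N$ be any neighbourhood of $I$ in $K^{n\times n}$. Every $M\in K^{n\times n}$ can be written
$$M=P\,D_1\,x\,D_2\,y\,D_3\,P',$$
where $P,P'$ are permutation matrices, the $D_i$ are diagonal, and $x,y\in\mathcal N$ are centrosymmetric.

In the eigenbasis of $J$, a centrosymmetric matrix has two diagonal blocks of size $n/2$. These blocks can be swept simultaneously.

**Theorem II.2 (the length of a general matrix).** For $K=\mathbb R$ and for $K=\mathbb C$,
$$\Big\lceil\frac{n-1}{q}\Big\rceil\ \le\ \max_{M\in K^{n\times n}}\ell(M)\ \le\ \frac{n}{q-1}+8q+9 .$$

**Credit.** The coordinates in the proof of Proposition II.1 are those of the big cell in the compactification of De Concini and Procesi [8]. The proof also uses an instance of the classical fact that a symmetric subgroup has an open orbit on the flag variety. We derive both directly in the form needed.

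## III. Every rotation

Unitary gates allow no scaling, so the target must be made small in another way. We break it into plane rotations with angles $n^{-1/2+o(1)}$. We then collect these into tiles on $n^{1/2-o(1)}$ coordinates, each of which lies in the neighbourhood of Lemma I.6.

Let $\mu$ be the power of two in $[q^2,2q^2)$, and put
$$g=n/\mu,\qquad s=n/\mu^2,\qquad \eta=2\sqrt{q/s}.$$
Let $w$ be the largest power of two with $w\eta\le1/16$. Throughout this exposé $q$ is large enough that $w\ge2$. Then $w\le g$ and
$$\log w=q/2-O(\log q). \tag{2}$$

**Definition III.1 (rounds).** A *round* is a matrix $PDP'$, with $P,P'$ permutation matrices and $D$ block-diagonal and unitary. It is *wide* if the blocks have size $g$. It is *small* if the blocks $V$ have size $w$ and satisfy $|V-I|\le1/12$.

Let $m=2h$ be a power of two with $2g\le m\le n$. Write $K^m=X\oplus Y$ for the first and last $h$ coordinates. An $h$-dimensional subspace $E$ is *close to $X$* if the orthogonal projection onto $Y$ satisfies $\|P_Yv\|\le\|v\|/\sqrt2$ for all $v\in E$.

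**Lemma III.2 (elimination with small angles).** If $E$ is close to $X$, then some $G$ with $GE=X$ is obtained by applying one wide round, then $2m/w-1$ small rounds, and then $1+\log\mu$ wide rounds.

**Theorem III.3 (the length of a unitary matrix).** For $\mathcal G=\mathrm O(n)$ and for $\mathcal G=\mathrm U(n)$,
$$\Big\lceil\frac{n-1}{q}\Big\rceil\ \le\ \max_{U\in\mathcal G}\ell_{\mathrm u}(U)\ \le\ \Big(16+O\Big(\frac{\log^2q}{q}\Big)\Big)\frac nq .$$
The same bounds hold for $\mathrm{SO}(n)$ with gates in $\mathrm{SO}(2)$.

**Credit.** Scheduling rotations in tiles and reducing a tall matrix along a binary tree are standard in parallel QR factorisation [3, 9]. What we add is the choice of basis that makes all the angles small.

> **What this explains.** The kaleidoscope class of width $r$ in [7], without expansion, consists of products of $r$ matrices $B_1B_2^*$ with $B_1,B_2$ butterflies. It contains all products of $r$ butterflies, and its members have $2qr$ layers. By Theorems I.5 and II.2, the hierarchy first contains every matrix at width $\Theta(n/\log n)$. By Theorem III.3, orthogonal fine-tuning with full-depth butterflies of plane rotations [15] needs $\Theta(n/\log n)$ merge-and-restart cycles to realise every rotation.

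## IV. What is open

1. **The unitary constant.** Theorem III.3 places it between $1$ and $16$.
2. **The exact worst case.** The two bounds of Theorem II.2 differ by $O(n/q^2)$.
3. **Conditioning.** The diagonal factors of Proposition II.1 can be very ill-conditioned. Theorem III.3 and the singular value decomposition give every matrix with $(32+o(1))\,n/q$ unitary butterflies and one diagonal factor. We do not know the best constant in that form.

## V. Related work

**Butterflies.** Dao et al. [6, 7] introduced hierarchies of butterfly products and showed that they capture fast linear circuits up to logarithmic factors and circuit depth. Their constructions for dense matrices use linearly many butterflies. Liu et al. [15] raise the question of how well orthogonal butterflies express general orthogonal matrices, and give a representation with $n-1$ pairs. Recent factorisation algorithms, such as that of Persson et al. [18], address a different task: fitting one butterfly structure to a given matrix.

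**Meshes and circuits.** The rectangular mesh of Clements et al. [4] has linear depth, but it uses nearest-neighbour gates on a line. The recursive cosine–sine decomposition [16, 1] uses $n-1$ layers of the cube, which is optimal. Half of them, rounded up, have the same direction, so that sequence occupies $n/2$ butterflies. The difficulty in our problem is the prescribed cyclic order.

**Factorisation length.** Ye and Lim [20] found the generic number of Toeplitz factors by exhibiting a point with surjective differential. Ju and Kim [13] study factorisation length for further structured classes. Theorem I.5 follows this pattern. Its base point comes from Singer cycles and maximal-length shift registers [19, 11].

## VI. Conclusion

A fixed FFT wiring loses no logarithmic factor in representing dense matrices. The number of butterflies required is $\Theta(n/\log n)$ for general, orthogonal and unitary matrices, and the leading constant is $1$ for general matrices. All the upper bounds rest on one base point, at which each pair of inputs meets exactly once.

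# Technical appendix

## A. Auxiliary results

**A.1 (Beneš network [2]).** Every permutation matrix of size $2^q$ is a product of $2q-1$ layers whose gates are identities or swaps. The directions are $0,1,\dots,q-1,\dots,1,0$.

**A.2 (cosine–sine decomposition [17]).** Every unitary matrix of size $2h$ over $K$ equals
$$\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix}\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix},$$
with $U_i,V_i$ unitary over $K$ and $\Theta$ diagonal with entries in $[0,\pi/2]$.

**A.3 (dimension of images [5]).** The image of a smooth semialgebraic map on a semialgebraic manifold has dimension equal to the maximal rank of its differential. By Chevalley's theorem, if a complex polynomial map between vector spaces has a surjective differential somewhere, its image contains the complement of a proper algebraic subset.

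**A.4 (Gaussian elimination).** Every matrix of rank $r$ equals $PLDRP'$. Here $P,P'$ are permutation matrices, $L$ and $R$ are unit lower and upper triangular, and $D$ is diagonal with exactly its first $r$ entries nonzero.

Write $[k]=\{1,\dots,k\}$. If all leading minors $m_k=\det M_{[k],[k]}$ are nonzero, then $M=LDR$, where $m_0=1$ and, for $i,j>k$,
$$L_{ik}=\frac{\det M_{[k-1]\cup\{i\},[k]}}{m_k},\qquad D_{kk}=\frac{m_k}{m_{k-1}},\qquad R_{kj}=\frac{\det M_{[k],[k-1]\cup\{j\}}}{m_k}.$$

**A.5 (Hoeffding's inequality [12]).** For independent uniform signs $\epsilon_a$ and real numbers $c_a$ with $\sum c_a^2\le\sigma^2$,
$$\Pr\Big(\Big|\sum_a\epsilon_ac_a\Big|>x\Big)\le2e^{-x^2/(2\sigma^2)}.$$

## B. Deferred proofs

### B.1 Lemma I.2

(a) Set the other layers to the identity.

(b) In A.1, the first $q$ layers form one butterfly. Each of the other $q-1$ layers is a butterfly by (a).

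(c) Apply A.2 to all blocks at once. The middle factors form a layer of direction $k-1$, and the outer factors have blocks of half the size. Starting from one layer at $k=1$, induction gives $2^k-1$ layers. Now use (a).

(d) Call a diagonal matrix with entries $\pm1$ a sign matrix. An orthogonal layer is a sign matrix times a layer of rotations. Conjugation by a sign matrix preserves the rotation layers of each direction. Hence every product of orthogonal layers equals $SB$, where $S$ is a sign matrix and $B$ is a product of rotation layers in the same directions.

If $SB\in\mathrm{SO}(n)$, then $S$ has an even number of negative entries. Pair them and join each pair by a path in the cube. This writes $S$ as a product of sign matrices, each negative exactly at the two ends of one edge. Each of these is a rotation layer. Move it through $B$ by conjugation until it reaches a layer of its own direction, and absorb it there. ∎

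### B.2 Lemma I.4

Let $\mathbb F=\mathbb F_{2^q}$, let $\alpha$ generate $\mathbb F^\times$, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. Define $\pi_i:\mathbb F\to\mathbb F_2^q$ by
$$\text{bit }(a\bmod q)\text{ of }\pi_i(z)\ =\ \operatorname{Tr}(\alpha^az),\qquad i\le a<i+q.$$
The elements $\alpha^i,\dots,\alpha^{i+q-1}$ form a basis over $\mathbb F_2$, and the trace form is nondegenerate. So $\pi_i$ is a linear bijection. Identify $\mathbb F$ with the index set through $\pi_0$, and let $P_i$ be the permutation matrix of $\pi_i$.

The strings $\pi_i(z)$ and $\pi_{i+1}(z)$ agree outside bit $i\bmod q$. Hence $P_{i+1}P_i^{-1}$ is a layer of direction $i\bmod q$.

Let $\delta$ be the unique nonzero element with $\operatorname{Tr}(\alpha^a\delta)=0$ for $1\le a\le q-1$. For $z\ne z'$, the strings $\pi_i(z)$ and $\pi_i(z')$ differ only in bit $i\bmod q$ exactly when $\alpha^i(z+z')=\delta$. Put
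$$\mathcal M_i=\big\{\{z,\ z+\alpha^{-i}\delta\}:z\in\mathbb F\big\}.$$
For $0\le i\le n-2$, the differences $\alpha^{-i}\delta$ run once through $\mathbb F^\times$. So these matchings partition the pairs.

If $A_i$ is block-diagonal on $\mathcal M_i$, then $P_iA_iP_i^{-1}$ is a layer of direction $i\bmod q$. So is $\Lambda_i=(P_{i+1}P_i^{-1})(P_iA_iP_i^{-1})$. The product of the $\Lambda_i$ telescopes to (1). ∎

### B.3 Theorem I.5

*Upper bound.* Allow any directions. We may assume that the gates are invertible, since the maximal rank of a polynomial map is attained on a dense set. Let $\mathfrak h_i$ be the Lie algebra of the group of allowed layers at step $i$. Let $\mathfrak d$ be its subspace of diagonal matrices, which does not depend on $i$.

Put $G_i=\Lambda_{t-1}\cdots\Lambda_{i+1}$. After right translation, the image of the differential is $\sum_iG_i\mathfrak h_iG_i^{-1}$. Since $\Lambda_{i+1}$ normalises $\mathfrak h_{i+1}$,
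$$G_{i+1}\mathfrak h_{i+1}G_{i+1}^{-1}=G_i\mathfrak h_{i+1}G_i^{-1}.$$
So summands $i$ and $i+1$ both contain $G_i\mathfrak dG_i^{-1}$, and the rank is at most $t\dim\mathfrak h_0-(t-1)\dim\mathfrak d$.

The pair $(\dim\mathfrak h_0,\dim\mathfrak d)$ is $(2n,n)$ for arbitrary gates and for $\mathrm U(2)$. It is $(n/2,0)$ for $\mathrm O(2)$. By A.3 this gives the stated upper bounds.

*Equality.* Differentiate (1) at $A_i=I$. Up to the factor $P_t$, the image consists of all matrices supported on the diagonal and on $\mathcal M_0\cup\dots\cup\mathcal M_{t-1}$. In the unitary cases it consists of the skew-Hermitian matrices with that support. The matchings are disjoint, so the dimensions equal the upper bounds.

By B.1(d), the image for $\mathrm O(2)$ is a finite union of translates of the image for $\mathrm{SO}(2)$. These two images therefore have the same dimension.

*Consequences.* If $rq<n-1$, the products of $r$ butterflies have less than full dimension, so they form a null set. At $t=n-1$ the differential above is onto, and A.3 gives the generic complex statement. Identity layers complete the last butterfly. ∎

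### B.4 Lemma I.6

(a) Expand the exponentials. The part of degree $j$ in entry $(a,b)$ is
$$\sum_{a=i_0,\,i_1,\dots,\,i_j=b}c(i_0,\dots,i_j)\,\theta_{i_0i_1}\cdots\theta_{i_{j-1}i_j}.$$
Each position belongs to one class, so a walk determines its sequence of classes. Its coefficient $c$ is $0$ or a product of inverse factorials, and thus lies in $[0,1]$.

There are $w^{j-1}$ walks. Replacing $\theta$ by $\theta'$ changes each monomial by at most $j(8w)^{-(j-1)}|\theta-\theta'|/w$. Hence
$$|N(\theta)-N(\theta')|\le\sum_{j\ge2}j\,8^{-(j-1)}\,|\theta-\theta'|=\tfrac{15}{49}\,|\theta-\theta'|\le\tfrac13|\theta-\theta'|.$$

(b) Apply Lemma I.4 in dimension $w$. Let class $i$ consist of the off-diagonal positions of $\mathcal M_i$, and add the diagonal to class $0$. Write $\Phi(\theta)=I+\theta+N(\theta)$.

Let $|V-I|\le1/12$. By (a), the map $\theta\mapsto V-I-N(\theta)$ is a contraction of the ball $|\theta|\le1/8$ into itself, since $1/12+1/24=1/8$. Its fixed point satisfies $\Phi(\theta)=V$.

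Now suppose $V$ is unitary, and write $\operatorname{sk}X=(X-X^*)/2$. The map $\theta\mapsto\operatorname{sk}(V-I-N(\theta))$ is a contraction of the skew-Hermitian part of the same ball. At its fixed point each $e^{\theta_i}$ is unitary, and $\operatorname{sk}\Phi(\theta)=\operatorname{sk}V=:S$.

Both $V$ and $\Phi(\theta)$ are within $1/6$ of $I$ in operator norm, so their Hermitian parts are positive definite. A unitary matrix with skew part $S$ has Hermitian part $H$ with $H^2=I+S^2$. Both Hermitian parts therefore equal $(I+S^2)^{1/2}$, and $\Phi(\theta)=V$.

In either case, (1) with $A_i=e^{\theta_i}$ writes $P_{w-1}V$ as $w-1$ layers, whose directions cycle through $0,\dots,k-1$. Do this in all blocks of $D$ simultaneously. Each cycle of $k$ layers fits in one butterfly of size $n$, with identity layers in the other directions. Undoing the permutations $P_{w-1}$ costs at most $q$ further butterflies. ∎

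### B.5 Proposition II.1

Number the coordinates $1,\dots,n$. For $\tau\in K^{n-1}$ put
$$\Delta(\tau)=\operatorname{diag}(1,\ \tau_1,\ \tau_1\tau_2,\ \dots,\ \tau_1\cdots\tau_{n-1}).$$

*Elimination extends to $\tau=0$.* For a set $S$ of indices, let $\Delta_S$ be the product of the diagonal entries in $S$. If $S$ has $k$ elements, then $\Delta_S/\Delta_{[k]}$ is a monomial in $\tau$. It is nonconstant unless $S=[k]$. For $k$-element sets $A,B$, define the polynomial
$$p_{A,B}(x,y,\tau)=\sum_{\#S=k}\det x_{A,S}\,\frac{\Delta_S}{\Delta_{[k]}}\,\det y_{S,B}.$$
By the Cauchy–Binet formula, the $(A,B)$ minor of $x\Delta(\tau)y$ is $\Delta_{[k]}\,p_{A,B}$.

Put $p_k=p_{[k],[k]}$ and $p_0=1$. All $p_k$ equal $1$ at $(x,y,\tau)=(I,I,0)$. Near that point, define unit triangular matrices $L,R$ and a vector $\sigma$ by
$$L_{ik}=\frac{p_{[k-1]\cup\{i\},[k]}}{p_k},\qquad R_{kj}=\frac{p_{[k],[k-1]\cup\{j\}}}{p_k},\qquad \sigma_k=\tau_k\frac{p_{k+1}p_{k-1}}{p_k^2},$$
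where $i,j>k$. These functions are analytic. When all $\tau_k\ne0$, A.4 gives
$$x\,\Delta(\tau)\,y=p_1\,L\,\Delta(\sigma)\,R. \tag{3}$$
By continuity, (3) holds on a full neighbourhood of $(I,I,0)$.

*The map $(x,y,\tau)\mapsto(L,R,\sigma)$ is a submersion there.* At $\tau=0$ we have $\sigma=0$ and
$$L_{ik}=\frac{\det x_{[k-1]\cup\{i\},[k]}}{\det x_{[k],[k]}},$$
with the transposed formula for $R$ in terms of $y$. At $x=y=I$ we have $L=R=I$ and $\sigma=\tau$. So the differential at $(I,I,0)$ sends $(\dot x,\dot y,\dot\tau)$ to the strictly lower part of $\dot x$, the strictly upper part of $\dot y$, and $\dot\tau$.

If $Z$ is strictly lower triangular, then $Z+JZJ$ is centrosymmetric and has strictly lower part $Z$. The same holds for upper parts. The differential therefore stays onto when $x$ and $y$ are restricted to centrosymmetric matrices. It follows that every triple $(L,R,\sigma)$ near $(I,I,0)$ satisfies (3) for some centrosymmetric $x,y\in\mathcal N$, some $\tau$, and $p_1\ne0$.

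*Scaling the target.* If $M=0$, take $D_1=0$. Otherwise write $M=PL_0DR_0P'$ by A.4, where $d_1,\dots,d_r$ are the nonzero entries of $D$. Put $T=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. Then
$$T\,L_0DR_0\,T=(TL_0T^{-1})\,(T^2D)\,(T^{-1}R_0T).$$
The outer factors on the right tend to $I$ as $\varepsilon\to0$. The middle factor is $\varepsilon^2d_1\Delta(\sigma)$, where $\sigma_k=\varepsilon^2d_{k+1}/d_k$ for $k<r$ and $\sigma_k=0$ for $k\ge r$. For small $\varepsilon>0$, (3) applies and gives
$$M=\frac{\varepsilon^2d_1}{p_1}\,P\,T^{-1}x\,\Delta(\tau)\,y\,T^{-1}P'.\qquad∎$$

### B.6 Theorem II.2

The lower bound is Theorem I.5.

Let $h=n/2$. Let $C$ have the columns $(e_i+e_{n+1-i})/\sqrt2$ for $i\le h$, followed by the columns $(e_i-e_{n+1-i})/\sqrt2$. Then $C$ is a permutation matrix times one layer of direction $q-1$. So $C$ and $C^{-1}$ each have length at most $q+1$.

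For centrosymmetric $x$, the matrix $C^{-1}xC$ is block-diagonal with two blocks of size $h$. Choose $\mathcal N$ so small that these blocks satisfy the hypothesis of Lemma I.6(b) whenever $x\in\mathcal N$. Then
$$\ell(x)\le\Big\lceil\frac{h-1}{q-1}\Big\rceil+3q+2.$$
Proposition II.1 uses two such factors, two permutations and three diagonal matrices. Hence
$$\ell(M)\le2\Big\lceil\frac{h-1}{q-1}\Big\rceil+8q+7\le\frac n{q-1}+8q+9.\qquad∎$$

### B.7 Lemma III.2

Let $x_1,\dots,x_h$ be the coordinate basis of $X$. A subspace close to $X$ is the graph of a linear map $Z:X\to Y$ with $\|Z\|\le1$.

*Step 1: choosing a direction.* We claim that every subspace of $Y$ of dimension $d\ge s$ contains a unit vector $u$ with
$$|\langle u,Zx_j\rangle|\le\eta\qquad(1\le j\le h). \tag{4}$$
Take an orthonormal basis $(f_a)$ of the subspace, and put $u=d^{-1/2}\sum_a\epsilon_af_a$ with random signs. Apply A.5 to the real and imaginary parts of $\langle u,Zx_j\rangle$. Each inequality in (4) then fails with probability at most $4e^{-d\eta^2/4}\le4e^{-q}$. The total failure probability is at most $2ne^{-q}<1$, which proves the claim.

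*Step 2: eliminating that direction.* The vector $\nu=u-Z^*u$ is orthogonal to $E$. By (4), its coordinates $\nu_j$ in $X$ have modulus at most $\eta$.

For $j=1,\dots,h$ in turn, rotate in the plane of $x_j$ and $u$ so as to remove the coordinate $\nu_j$. If the current coefficient of $u$ is $p\ge1$, use
$$\exp\big(\vartheta\,x_ju^*-\bar\vartheta\,ux_j^*\big),\qquad \vartheta=-\frac{\nu_j}{|\nu_j|}\arctan\frac{|\nu_j|}{p},$$
with $\vartheta=0$ when $\nu_j=0$. This sends $\nu_jx_j+pu$ to $(p^2+|\nu_j|^2)^{1/2}u$, and $|\vartheta|\le\eta$.

Let $\Gamma$ be the product of these rotations. It sends $\nu$ to a multiple of $u$, so $\Gamma E\perp u$. It also preserves the component of every vector in $Y\cap u^\perp$. Thus, for $v\in E$,
$$\|P_Y\Gamma v\|=\|P_{Y\cap u^\perp}v\|\le\|\Gamma v\|/\sqrt2 .$$
So $\Gamma E$ is again close to $X$. It also remains orthogonal to every vector of $Y\cap u^\perp$ that was orthogonal to $E$.

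*Step 3: eliminating most of $Y$.* Split the coordinates of $Y$ into groups of size $g$. In each group, perform Steps 1 and 2 a total of $g-s$ times, always with the current subspace. Choose each $u$ in the span of the group, orthogonal to the earlier choices. More than $s$ dimensions are available each time.

Complete the chosen vectors to an orthonormal basis in each group. Let $O$ send these bases to the coordinate bases and fix $X$. Then $O$ is a wide round.

Let $\Gamma_{\rm all}$ be the product of all rotations used. Then $G'=O\Gamma_{\rm all}O^{-1}$ is a product of rotations $G_{ij}$ in coordinate planes $(y_i,x_j)$, with angles at most $\eta$. Number the $y_i$ in order of elimination, with the unused ones last, and put $G_{ij}=I$ for the unused ones. The rotations are applied in lexicographic order of $(i,j)$. Moreover
$$G'OE\subseteq X\oplus Y',$$
where $Y'$ is a coordinate subspace of dimension $r=hs/g=h/\mu$.

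*Step 4: tiles.* Two rotations $G_{ij}$ commute unless they share $i$ or $j$. Every order that is increasing along each row and each column of the $h\times h$ array therefore gives the product $G'$.

Cut the array into square tiles of side $w/2$. Process the $2m/w-1$ antidiagonals of tiles in order, using lexicographic order inside each tile. This order is increasing along rows and columns.

A tile acts on $w$ coordinates and uses each pair of them at most once. Its product $V$ thus has the form in Lemma I.6(a), with one class for each pair used and with $|\theta|\le w\eta\le1/16$. Hence $|V-I|\le\frac43|\theta|\le1/12$. Tiles on one antidiagonal act on disjoint coordinates. After padding with identity blocks, they form one small round.

*Step 5: the remaining $r$ directions.* Let $W$ be the orthogonal complement of $G'OE$ in $X\oplus Y'$. It has dimension $r$. Write a basis of $W$ as the columns of a matrix, and split the rows belonging to $X$ into $\mu$ groups of size $r$.

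Pair the groups. By QR factorisation, a unitary matrix of size $2r$ on each pair makes one of its two groups of rows zero. Repeat with the surviving groups. After $\log\mu$ steps, one group is left. A last step on this group and $Y'$ leaves nonzero rows only in $Y'$.

These steps preserve $X\oplus Y'$ and send $W$ to $Y'$. They therefore send $G'OE$ to $X$. Each step is a wide round, because $2r=m/\mu$ is a power of two that is at most $g$. ∎

### B.8 Theorem III.3

The lower bound is Theorem I.5.

*Halving.* Let $U$ be unitary of size $m=2h$, where $2g\le m\le n$, and put $E=U^{-1}X$. By A.2 there are orthonormal bases $(a_i)$ of $X$ and $(b_i)$ of $Y$ with
$$E=\operatorname{span}\{\cos\phi_i\,a_i+\sin\phi_i\,b_i\},\qquad0\le\phi_i\le\pi/2.$$
Define $E_1$ in the same way with the angles $\phi_i/2$. Then $E_1$ is close to $X$, and Lemma III.2 gives $G_1$ with $G_1E_1=X$.

Every $v\in E$ has distance at most $\|v\|/\sqrt2$ from $E_1$. So $G_1E$ is close to $X$, and the lemma gives $G_2$ with $G_2G_1E=X$. The unitary matrix $U(G_2G_1)^{-1}$ preserves $X$. Therefore
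$$U=\operatorname{diag}(U_1,U_2)\,G_2G_1,$$
with $U_1,U_2$ unitary of size $h$.

*Recursion.* Apply this for $m=n,n/2,\dots,2g$, treating all blocks of one size simultaneously. They use the same sequence of round types, and a direct sum of rounds of one type is a round of that type. After $\log\mu$ levels, the remaining block-diagonal matrix is one wide round.

The number of small rounds is at most $\sum_m4m/w<8n/w$. The number of wide rounds is at most $1+2(2+\log\mu)\log\mu=O(\log^2q)$.

*Cost.* By Lemmas I.2(b) and I.6(b), a small round has $\ell_{\mathrm u}\le w/\log w+3q+1$. By Lemma I.2(b) and (c), a wide round has $\ell_{\mathrm u}\le g+2q$. Hence
$$\ell_{\mathrm u}(U)\le\frac{8n}{\log w}+O\Big(\frac{nq}{w}\Big)+O\Big(\frac{n\log^2q}{q^2}\Big).$$
By (2), the first term is $\big(16+O(\log q/q)\big)\,n/q$ and the second is $n^{1/2+o(1)}$. This proves the upper bound. The statement for $\mathrm{SO}(n)$ follows from Lemma I.2(d). ∎
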